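\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\re}{\mathbb R}
\newcommand{\TT}{^\top}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\bone}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The optimal rate for estimating the correlation in network disturbance models with non-Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With Gaussian errors, the correlation~$\rho$ in the Network Disturbance Model can be estimated only to
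within order $(d/n)^{1/2}$, on a network with $n$ vertices and degrees of order~$d$. We determine the
minimax rate for a general known error density, for all~$d$ from a large constant up to~$n$, under a
non-degeneracy condition on the network and the design. The density has to satisfy a local growth condition
on its Hellinger modulus~$\omega$, and to have either finite variance ($\alpha=2$) or power tails of index
$1<\alpha<2$. If $\omega^2(t)$ is of order~$t^\gamma$, the rate is
$d^{1-1/\max(\alpha,\gamma)}\,n^{-1/\min(\alpha,\gamma)}$, with an explicit logarithmic gain when
$\alpha=\gamma<2$. When the singularity of the density lies at an end of its support and $\gamma<\alpha$, this
rate is attained by a linear programme that does not use the density. The same results hold for the Network
Effects Model, in the regime where the mean carries little information about~$\rho$.
\end{abstract}

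\noindent{\bf Keywords:} Network disturbance, network autocorrelation, minimax rate, Hellinger modulus, heavy tails.

\medskip\noindent
{\bf MSC subject classification:} 91D30; 62C20, 62M30, 62J05

\section{Introduction}\label{intro}

A linear regression for observations $y_1,\ldots,y_n$, made at the vertices of a network, often has to allow
for dependence between neighbours. The {\it Network Disturbance Model\/} \cite{ord,doreian} does so by setting
\begin{equation}\label{NDM}
   y \ =\ X\beta + K_\rho^{-1}\nu, \qquad K_\rho \ :=\ I-\rho W .
\end{equation}
The design matrix~$X$ and the weight matrix~$W$ are given, $\beta$ and~$\rho$ are unknown, and the errors
$\nu_1,\ldots,\nu_n$ are independent and identically distributed. The usual weights are
$W_{ij}=A_{ij}/\deg(i)$, where~$A$ is the adjacency matrix of the network.

How accurately can~$\rho$ be estimated? If the degrees are of order~$d$, the existing answers all lead to
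the quantity $(d/n)^{1/2}$. It is the rate found by Lee~\cite{lee} for Gaussian quasi-maximum likelihood, when
the mean of the data is uninformative about~$\rho$. Barbour and Reinert~\cite{BR}, explaining the poor behaviour
of maximum likelihood reported in \cite{mizruchi,smithTE}, showed that, for Gaussian errors, no unbiased estimator has a
standard deviation of smaller order; in a dense network, this does not tend to zero. Related limitations for
peer effects are established in \cite{hayes,wang}. For non-Gaussian errors with finite variance and finite
Fisher information, the adaptive estimators of \cite{robinson,leerobinson} improve on the Gaussian procedures
by a constant factor.

In this paper, we find the minimax rate without assuming that either the variance or the Fisher information is
finite. It is governed by two features of the error density. The first is its tail index~$\alpha$, which fixes
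the sizes of the neighbourhood averages $(W\nu)_i$; we treat power tails with $1<\alpha<2$, and finite variance,
for which we write $\alpha=2$. The second is the Hellinger modulus $\omega(t)$, which measures how far the density is
moved by translations of size at most~$t$. Theorem~\ref{main} expresses the rate in terms of $n$, $d$, $\alpha$
and~$\omega$. It applies to a known density whose modulus satisfies a local growth condition, and to networks
without hubs, with any~$d$ between a large constant and~$n$, provided that the design does not absorb~$W$.
If $\omega^2(t)\asymp t^\gamma$, the rate is
\begin{equation}\label{power-rate}
   \begin{cases}
     d^{1-1/\alpha}\,n^{-1/\gamma}, & \text{if $\gamma<\alpha$ or $\gamma=\alpha=2$};\\
     d^{1-1/\alpha}\,\{n\log(en/d)\}^{-1/\alpha}, & \text{if $\gamma=\alpha<2$};\\
     d^{1-1/\gamma}\,n^{-1/\alpha}, & \text{if $\gamma>\alpha$}.
   \end{cases}
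\end{equation}
The familiar $(d/n)^{1/2}$ is the corner $\alpha=\gamma=2$, and is the slowest of these rates. In the first
regime, a positive fraction of the information comes from typical vertices. In the third, it comes from the neighbours of the few
vertices with the largest errors. In the second, all the intermediate scales contribute equally. For uniform or
exponential errors, the rate is $d^{1/2}/n$, so that a dense network is as informative as a sparse network is with
Gaussian errors.

Each of the two effects is known in simpler settings. For independent samples, the Hellinger modulus gives
the rate for a location parameter under suitable conditions \cite{lecam,IH}, though not always~\cite{compton}.
In time series, heavy tails allow autoregressive coefficients to be estimated to order
$n^{-1/\alpha}$~\cite{DKL}. Linear programmes are used to exploit one-sided errors in regression
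in~\cite{smithRL}, and in autoregression in~\cite{feigin}. In those models, each regressor is independent of the
error in its own equation, and the equations can be ordered so that martingale arguments apply. In a network,
the regressor $(Wy)_i$ in general depends on all the errors, including~$\nu_i$. The bias that this causes has to be
removed to an accuracy that may be far finer than~$n^{-1/2}$, and without differentiating the density.

The assumptions and the main theorem are stated in Section~\ref{details}. In Section~\ref{lower}, we prove the
lower bound, which holds for all estimators, biased or not; a triangular factorization of~$K_\rho$
supplies the missing ordering. In Section~\ref{upper}, we construct an estimator that attains the bound, using
the scores of smoothed densities, as in \cite{stone,gupta}, at successively finer scales.
Section~\ref{LP} treats a much simpler estimator for one-sided errors, for which the density need not be known.
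The {\it Network Effects Model\/} is covered in Section~\ref{NEM}. Section~\ref{conclusion} lists
what remains open, and three of the proofs are deferred to the Appendix.

\section{Details of the model, and the main theorem}\label{details}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the norm
in $L^2(\re)$.

\medskip\noindent{\bf The network and the design.}
Fix $\kappa\ge1$ and $0<\rho_*<1$, and let~$\cV$ be the space spanned by the columns of $X$ and~$WX$. For a
number $d\le n$, we assume the following.
\begin{description}
\item[(W1)] $W$ has zero diagonal and row sums~$1$, and $0\le W_{ij}\le\kappa/d$. The column sums of all the
  powers~$W^l$ are at most~$\kappa$.
\item[(W2)] $X$ has at most~$\kappa$ columns, one of which is~$\bone$. There is a set~$S$ of vertices such that
  \[
     \max_{i\in S}H_{ii}\ \le\ \kappa/n \qquad\text{and}\qquad \|PW_S\|_F^2\ \ge\ n/(\kappa d).
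  \]
  Here, $H$ is the orthogonal projection of~$\re^S$ onto the restriction of~$\cV$ to~$S$, $P:=I-H$, and~$W_S$
  consists of the rows of~$W$ indexed by~$S$.
\end{description}
Condition (W1) holds for the usual weights on any undirected graph with degrees in $[d,\kappa d]$, because
$\deg(i)(W^l)_{ij}=\deg(j)(W^l)_{ji}$. The set~$S$ allows vertices of high leverage to be discarded. For such graphs,
if $d/n$ is small, the second inequality in~(W2) follows from the first, after increasing~$\kappa$. For a
$d$-regular graph, with $X=\bone$ and no vertex discarded, $\|PW\|_F^2=n/d-1$; so (W2) then only excludes
graphs that are almost complete, as in \cite[Example~3]{BR}.

\medskip\noindent{\bf The errors.}
The $\nu_i$ have mean zero and density~$f$. With $g:=\sqrt f$, define
\[
   \omega(t):=\sup_{|s|\le t}\|g(\cdot-s)-g\|_2,\qquad
   \omega_b(t):=\sup_{|s|\le t}\|\{g(\cdot-s)-g\}1_{[-b,b]}\|_2 .
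\]
The function~$\omega$ is continuous, non-decreasing and subadditive, and hence
\begin{equation}\label{subadd}
   \omega(\lambda t)\le(1+\lambda)\,\omega(t)\quad(\lambda>0),\qquad \omega(t)\ge c\min(t,1).
\end{equation}
We make two assumptions.
\begin{description}
\item[(E1)] Either $\ex\nu_1^2<\infty$, in which case we set $\alpha:=2$, or
  $\pr(|\nu_1|>t)\asymp t^{-\alpha}$ as $t\to\infty$, for some $1<\alpha<2$.
\item[(E2)] For some $b,B<\infty$ and $0<\vartheta\le1$, we have
  $\omega(t)\le B(t/s)^{\vartheta}\omega_b(s)$ whenever $0<t\le s\le1$.
\end{description}
Condition (E2) says that~$\omega$ grows at least like a power, and that a bounded interval accounts for a fixed
proportion of it. It holds whenever $\omega_b^2(t)\asymp\omega^2(t)\asymp t^\gamma$ for some~$b$. This includes all
densities with finite Fisher information, for which $\gamma=2$.

\medskip\noindent{\bf The rate.}
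Let $\tau:=d^{1/\alpha-1}$, the order of magnitude of an average of~$d$ errors; note that $\tau\ge d^{-1/2}$. Put
$k_*:=\lfloor\alpha^{-1}\log_2(n/d)\rfloor$ if $\alpha<2$, and $k_*:=0$ if $\alpha=2$, and define
\begin{equation}\label{N-def}
   N(\delta):=\sum_{k=0}^{k_*}n2^{-k\alpha}\,\omega^2(2^k\tau\delta),\qquad
   \delta_*:=\sup\{\delta\le1\colon N(\delta)\le1\}.
\end{equation}
The interpretation is that about $n2^{-k\alpha}$ vertices have a neighbourhood average of size~$2^k\tau$, and that
changing~$\rho$ by~$\delta$ shifts their residuals by~$2^k\tau\delta$.

For $0<\eta<1/2$, the {\it minimax error\/} $R(\eta)$ is the infimum of those~$r$ for which some
estimator~$\hat\rho$ satisfies $\pr(|\hat\rho-\rho|>r)\le\eta$ for all $|\rho|\le\rho_*$ and all~$\beta$. The
estimator may depend on~$f$.

\begin{theorem}\label{main}
Let $f$ satisfy {\rm(E1)} and {\rm(E2)}. Then there are positive constants $c$, $C$ and~$d_0$, depending only on $f$,
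$\kappa$, $\rho_*$ and~$\eta$, such that
\[
     c\,\delta_*\ \le\ R(\eta)\ \le\ C\,\delta_*
\]
for all $n\ge d\ge d_0$ and all $W$ and~$X$ satisfying {\rm(W1)} and~{\rm(W2)}.
\end{theorem}

From now on, $c$ and~$C$ denote constants with this dependence, whose values may change from line to line; any further
dependence is shown by a subscript. We always suppose that~$d$ is large enough. If $N(\delta)\le N_0$, the last
term in~\eqref{N-def} gives $\omega^2(2^{k_*}\tau\delta)\le N_0/d$. For large~$d$, all the arguments of~$\omega$
in~\eqref{N-def} are then at most~$1$, and (E2) yields
\begin{equation}\label{N-growth}
    N(\lambda\delta)\ \le\ B^2\lambda^{2\vartheta}N(\delta),\qquad 0<\lambda\le1 .
\end{equation}
In particular, $\delta\le1$ and $N(\delta)\le N_0$ together imply that $\delta\le C_{N_0}\delta_*$. If
$\omega^2$ is comparable to a power, \eqref{N-def} is comparable to a geometric series, and summing it gives the following.

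\begin{corollary}
If also $\omega^2(t)\asymp t^\gamma$ as $t\to0$, for some $0<\gamma\le2$, then $R(\eta)$ is of the order given
in~\eqref{power-rate}.
\end{corollary}

\noindent{\bf Examples.}
Table~\ref{table} lists some standard distributions, each centred at its mean. All of them satisfy (E1) and~(E2).
Their moduli are found by integrating~$f$ within distance~$2t$ of the finite ends of the support, and $t^2(g')^2$
elsewhere; see~\cite{IH}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
 errors & $\omega^2(t)$ & order of $R(\eta)$ & when $d\asymp n$\\ \hline
 \rule{0pt}{13pt}normal, logistic, Laplace, $t_3$ & $t^2$ & $(d/n)^{1/2}$ & $1$\\
 gamma, shape $2$ & $t^2\log(1/t)$ & $\{d/(n\log n)\}^{1/2}$ & $(\log n)^{-1/2}$\\
 gamma, shape $\gamma<2$ & $t^\gamma$ & $d^{1/2}n^{-1/\gamma}$ & $n^{1/2-1/\gamma}$\\
 uniform, exponential & $t$ & $d^{1/2}n^{-1}$ & $n^{-1/2}$\\
 Student's $t_\alpha$, $1<\alpha<2$ & $t^2$ & $d^{1/2}n^{-1/\alpha}$ & $n^{1/2-1/\alpha}$\\
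 Pareto, $1<\alpha<2$ & $t$ & $d^{1-1/\alpha}n^{-1}$ & $n^{-1/\alpha}$
\end{tabular}
\caption{Minimax errors given by Theorem~\ref{main}.}\label{table}
\end{table}

We repeatedly use one consequence of~(E1). Let~$\nu'$ be an independent copy of~$\nu$. If $\max_j|c_j|\le C/d$ and
$\sum_j|c_j|\le C$, then $\sum_j|c_j|^\alpha\le C\tau^\alpha$, and, for all $s>0$,
\begin{equation}\label{tails}
   \pr\Bigl(\Bigl|\sum_jc_j\nu_j\Bigr|>s\Bigr)+\sum_j\ex\min\bigl\{1,c_j^2(\nu_j-\nu_j')^2/s^2\bigr\}
      \ \le\ C(\tau/s)^\alpha .
\end{equation}
To see this, truncate~$\nu_j$ at $t=s/|c_j|$, and apply the Markov and Chebyshev inequalities, using
\begin{equation}\label{trunc}
   \ex\{|\nu_1|;\,|\nu_1|>t\}\le Ct^{1-\alpha},\qquad \ex\{\nu_1^2;\,|\nu_1|\le t\}\le Ct^{2-\alpha}.
\end{equation}

\section{The limit to precision}\label{lower}

For an invertible matrix~$T$, let $\tv(T)$ be the total variation distance between the distributions of $T\nu$
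and~$\nu$. Total variation is preserved by invertible maps, and so $\tv(T^{-1})=\tv(T)$ and
$\tv(TT')\le\tv(T)+\tv(T')$. We bound $\tv(K_\delta)$ by splitting~$K_\delta$ into triangular and diagonal factors.
The first lemma is a simple instance of the bounds in terms of Hellinger processes of~\cite{KLS}.

\begin{lemma}\label{triangular}
Let $T$ be triangular with unit diagonal, and let $s_i(u):=\sum_{j\ne i}T_{ij}u_j$. Then, for $0<\lambda<1$,
\[
    \tv(T)\ \le\ \sqrt\lambda+\pr\Bigl(\sum_i\omega^2(|s_i(\nu)|)>\lambda\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose that $T$ is lower triangular. The densities of $\nu$ and~$T^{-1}\nu$ are $p(u)=\prod_if(u_i)$ and
$q(u)=\prod_if(u_i+s_i(u))$. Define~$\bar q$ like~$q$, but with
$\bar s_i:=s_i1\{\sum_{k\le i}\omega^2(|s_k|)\le\lambda\}$, which is also a function of $u_1,\ldots,u_{i-1}$. Then
$q=\bar q$ except on the event in the statement. Let
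$a_i:=\int g(t)g(t+\bar s_i)\,dt\ge1-\frac12\omega^2(|\bar s_i|)$. Integrating over $u_n,\ldots,u_1$ in turn shows that
$\sqrt{p\bar q}/\prod_ia_i$ has integral~$1$. Since $\prod_ia_i\ge1-\lambda/2$ everywhere, we have
$\int\sqrt{p\bar q}\ge1-\lambda/2$. The total variation distance between $p$ and~$\bar q$ is therefore at
most~$\sqrt\lambda$, and the bound on $\int(p-q)_+$ follows.
\end{proof}

\begin{lemma}\label{dilation}
For $|\eps|\le1/2$, let $g_\eps(u):=(1+\eps)^{1/2}g((1+\eps)u)$. Then, for all $a>0$,
\[
   \|(g_\eps-g)1_{[-a,a]}\|_2\ \le\ 3\omega(a|\eps|)+|\eps| .
\]
\end{lemma}

\begin{proof}
Put $t:=a|\eps|$ and $\bar g(u):=t^{-1}\int_0^tg(u+s)\,ds$. Then $\|g_\eps-\bar g_\eps\|_2=\|g-\bar g\|_2\le\omega(t)$ and
$\|\bar g'\|_2\le\omega(t)/t$. With~$\bar g$ held fixed, the derivative of~$\bar g_\eps$ with respect to~$\eps$ has norm at most
$1+a\omega(t)/t$ in $L^2[-a,a]$. Integrate this bound.
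\end{proof}

\noindent{\bf Proof of the lower bound in Theorem~\ref{main}.}
Let $0<\delta\le\min(\delta_*,\rho_*,1/2)$, and let $Y:=\sum_{l\ge1}\delta^lW^l$. Each element of~$W^l$ is an average of
elements of~$W$, and $W_{ii}=0$. Hence
\[
    Y_{ij}\le2\kappa\delta/d,\qquad \sum_jY_{ij}\le2\delta,\qquad Y_{ii}\le2\kappa\delta^2/d .
\]
Apply Gaussian elimination to $K_\delta=I-E$, where $E:=\delta W$. In block notation, each of the successive Schur
complements has the form $I-\{E_{22}+E_{21}(I-E_{11})^{-1}E_{12}\}$. Expanding the inverse shows that the elements of the
matrix in braces lie between~$0$ and the corresponding elements of~$Y$. Thus $K_\delta=T_1DT_2$, where~$D$ is diagonal,
with $|D_{ii}-1|\le Y_{ii}$, and where $T_1$ and~$T_2$ are triangular with unit diagonal, their other elements being bounded in
modulus by~$2Y_{ij}$.

Fix $0<\lambda<1$, and set $a:=(n/\lambda)^{1/\alpha}$ and $t_*:=2^{k_*}\tau\delta$. The event
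$\mathcal B:=\{\max_j|\nu_j|\le a\}$ has probability at least $1-C\lambda$.

Consider either triangular factor, and write $s_i:=s_i(\nu)$. By~\eqref{tails},
$\pr(|s_i|>2^k\tau\delta)\le C2^{-k\alpha}$, and so $\ex\{\omega^2(|s_i|);\,|s_i|\le t_*\}\le CN(\delta)/n$. If
$|s_i|>t_*$, then $\omega^2(|s_i|)\le4\omega^2(t_*)s_i^2/t_*^2$. By~\eqref{trunc}, and because $a^\alpha\ge d$,
\[
   \ex\{s_i^2;\,\mathcal B\}\ \le\ C\delta^2(a^{2-\alpha}/d+a^{2-2\alpha})\ \le\ C\delta^2a^{2-\alpha}/d
       \ \le\ C_\lambda2^{-k_*\alpha}t_*^2 .
\]
The last step is immediate if $\alpha=2$, and otherwise uses $t_*\ge\delta n^{1/\alpha}/(2d)$ and
$2^{-k_*\alpha}\ge d/n$. Hence $\ex\{\sum_i\omega^2(|s_i|);\,\mathcal B\}\le C_\lambda N(\delta)$, and
Lemma~\ref{triangular} gives
\[
     \tv(T_1)+\tv(T_2)\ \le\ C\sqrt\lambda+C_\lambda N(\delta).
\]

For the diagonal factor, note first that $\delta n^{1/\alpha}/d\le C\tau$. Indeed, $N(\delta)\le1$ and~\eqref{subadd} give
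$\tau\delta\le Cn^{-1/2}$ if $\alpha=2$, and $t_*\le Cd^{-1/2}$ if $\alpha<2$. It follows that
$a|D_{ii}-1|\le C_\lambda\tau\delta$. Squared Hellinger distance is subadditive over products, and so
Lemma~\ref{dilation} and~\eqref{subadd} yield
\[
   \tv(D)^2\ \le\ C_\lambda n\,\omega^2(\tau\delta)+Cn\,\pr(|\nu_1|>a/2)\ \le\ C_\lambda N(\delta)+C\lambda .
\]

Choose~$\lambda$ small, and then $\delta=c\delta_*$ with~$c$ small. By~\eqref{N-growth}, this makes
$\tv(K_\delta)<1-2\eta$. But $\tv(K_\delta)$ is the distance between the distributions of~$y$ at $(\rho,\beta)=(0,0)$ and at
$(\delta,0)$. No estimator can therefore have error less than $\delta/2$, with probability at least $1-\eta$, at both points.
\qed

\section{Estimation using smoothed scores}\label{upper}

In this section, we prove the upper bound when~$f$ is not normal; the normal case is in Appendix~\ref{normal}. Here and in
Section~\ref{LP}, only the equations indexed by~$S$ are used. The index~$i$ runs over~$S$, vectors indexed by~$i$, including
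the elements of~$\cV$, are restricted to~$S$, and~$j$ runs over all the vertices.

\subsection{The neighbourhood averages}

Equation~\eqref{NDM} implies that $y-\rho Wy-\nu\in\cV$. Hence, with $x:=PW_Sy$,
\begin{equation}\label{regression}
   y_i=\rho x_i+v_{0i}+\nu_i,\qquad x=z+M\nu,\qquad M=M(\rho):=PW_SK_\rho^{-1},
\end{equation}
where $v_0$ is a random element of~$\cV$, and $z:=PW_S\,\ex y$. In the disturbance model $z=0$, but, with
Section~\ref{NEM} in mind, we use only that $|z|^2\le\kappa n/d$. The variable
\[
      \xi_i\ :=\ x_i-M_{ii}\nu_i
\]
is independent of~$\nu_i$, though it cannot be observed.

Since $|H_{ii'}|\le\kappa/n$, the absolute row and column sums of~$P$ are at most $1+\kappa$. The operator norm of~$W$ is at
most~$\sqrt\kappa$. Thus (W1) and~(W2) give
\begin{equation}\label{M-bounds}
   |M_{ij}|\le\frac Cd,\qquad \sum_j|M_{ij}|\le C,\qquad \sum_i|M_{ij}|\le C,\qquad \|M\|_F^2\ge\frac{cn}d .
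\end{equation}
Let $e^{(1)},\ldots,e^{(p)}$ be an orthogonal basis of~$\cV$ with $|e^{(l)}|^2=n$; then $p\le\kappa$ and
$|e_i^{(l)}|\le\sqrt\kappa$. For $v\in\cV$, the norm $\|v\|:=(\kappa/n)^{1/2}|v|$ lies between $\max_i|v_i|$ and
$\sqrt\kappa\max_i|v_i|$. The next lemma, which does not need~(E2), is proved in Appendix~\ref{design-proof}.

\begin{lemma}\label{design}
There are constants $c_0,c_1,C_1>0$ and $L\ge3$, and an event~$\cE$ of probability at least $1-\eta/2$, on which the following
hold, with $s_0:=L\tau$ and $s_{\max}:=n^{1/\alpha}/(Ld)$.
\begin{enumerate}
\item[\rm(a)] $\|H\nu\|\le s_0$.
\item[\rm(b)] For all $\delta\in\re$ and $v\in\cV$ with $|\delta|\tau+\|v\|=1$, writing $t_i:=\delta x_i+v_i$,
 \[
    \sum_i|t_i|\ge c_0n\qquad\text{and}\qquad
    \sum_i\bigl|t_i-(\delta\xi_i+v_i)1\{|\xi_i|\le s_0\}\bigr|\le c_0n/4 .
 \]
\item[\rm(c)] If $\alpha<2$, then, for all $\tau\le s\le s_{\max}$,
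 \[
    c_1n(\tau/s)^\alpha\ \le\ \#\{i\colon|\xi_i|>s\}\ \le\ C_1n(\tau/s)^\alpha .
 \]
\end{enumerate}
\end{lemma}

We group the vertices into bands, according to the size of~$\xi_i$. Choose $\Lambda\ge2$ such that $c_1\Lambda^\alpha\ge C_1+1$, and set
$s_k:=\Lambda^ks_0$ and $n_k:=n(\tau/s_k)^\alpha$. Let~$k_1$ be the largest $k\ge1$ with $s_k\le s_{\max}$, taking $k_1:=0$ if there is
none, or if $\alpha=2$. On~$\cE$,
\begin{equation}\label{bands}
    \#\{i\colon s_{k-1}<|\xi_i|\le s_k\}\ \ge\ n_k\ \ge\ d,\qquad 1\le k\le k_1 .
\end{equation}
Each of the numbers $2^k\tau$, $0\le k\le k_*$, is within a constant factor of one of $s_0,\ldots,s_{k_1}$. Hence,
by~\eqref{subadd},
\begin{equation}\label{N-tilde}
     N(\delta)\ \le\ C\widetilde N(\delta),\qquad\text{where}\quad \widetilde N(\delta):=\sum_{k=0}^{k_1}n_k\,\omega^2(s_k\delta).
\end{equation}

\subsection{The estimating functions}

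For each small~$r$, we need a smooth function that detects shifts of order~$r$ as efficiently as~$\omega$ allows. It is
constructed in Appendix~\ref{score-proof} from the score of a smoothed version of~$f$.

\begin{lemma}\label{score}
Suppose that $f$ satisfies {\rm(E2)} and is not normal. There are constants $r_0>0$ and~$b_1$ such that, for each $0<r\le r_0$, there
exist a smooth function~$\varphi_r$ supported in $[-b_1,b_1]$, a function~$G_r$ and a number $A_r\asymp\omega^2(r)$ satisfying
\begin{enumerate}
\item[\rm(i)] $\ex\varphi_r(\nu_1)=\ex\{\nu_1\varphi_r(\nu_1)\}=0$;
\item[\rm(ii)] $|\varphi_r^{(l)}(u+t)|\le C_lr^{-l}G_r(u)$ for $l\ge0$ and $|t|\le r$, and $\ex G_r^2(\nu_1)\le C\omega^2(r)$;
\item[\rm(iii)] $|\ex\varphi_r(\nu_1-t)+A_rt/r|\le C\omega^2(r)(t/r)^2$ for $|t|\le r$.
\end{enumerate}
\end{lemma}

The dependence between vertices is handled by the following known inequality, which is the discrete form of the $L^2$ bound for a
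Skorokhod integral; see~\cite{DH}.

\begin{lemma}\label{decoupling}
Let $\Phi_i$ be square integrable functions of~$\nu$ such that $\ex_i\Phi_i=0$, where~$\ex_i$ denotes integration over~$\nu_i$ alone.
Let $\Phi_i^{(j)}$ be~$\Phi_i$ with~$\nu_j$ replaced by~$\nu_j'$. Then
\[
    \ex\Bigl(\sum_i\Phi_i\Bigr)^2\ \le\ \sum_i\ex\Phi_i^2+\sum_i\sum_{j\ne i}\ex(\Phi_i-\Phi_i^{(j)})^2 .
\]
\end{lemma}

\begin{proof}
The operators $\nabla_j:=I-\ex_j$ are commuting orthogonal projections, and $\nabla_i\Phi_i=\Phi_i$. Hence
$\ex\{\Phi_i\Phi_j\}=\ex\{\nabla_j\Phi_i\,\nabla_i\Phi_j\}\le\frac12\ex(\nabla_j\Phi_i)^2+\frac12\ex(\nabla_i\Phi_j)^2$. Finally,
$\ex(\nabla_j\Phi_i)^2=\frac12\ex(\Phi_i-\Phi_i^{(j)})^2$.
\end{proof}

Let $m_i(\cdot)$ be the product of $M_{ii}(\cdot)$ and a fixed smooth function that equals~$1$ on $[-\rho_*,\rho_*]$ and has compact
support in $(-1,1)$. The power series for~$M$ shows that~$m_i$ and each of its derivatives are $O(1/d)$. For a trial value
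$\theta=(\rho',v')\in\re\times\cV$, define the observable quantities
\[
     u_i:=y_i-\rho'x_i-v_i',\qquad \hat\xi_i:=x_i-m_i(\rho')u_i .
\]
We write $\delta:=\rho'-\rho$ and $v:=v'-v_0$ for the errors in~$\theta$, so that $u_i=\nu_i-\delta x_i-v_i$. When the errors are zero,
$u_i=\nu_i$ and $\hat\xi_i=\xi_i$.

Let $w_i$ be deterministic smooth functions, whose derivatives of each order $l\ge0$ are bounded uniformly in~$i$, and let~$\cK$ be a set of bands.
We require either that $\cK=\{0\}$ and the~$w_i$ are supported in $[-2,2]$, or that $\emptyset\ne\cK\subset\{1,\ldots,k_1\}$ and the~$w_i$ are
supported in $\{1/(2\Lambda)\le|t|\le2\}$. Given $0<\Delta\le1$ and $0<h\le\min(r_0,1/10)$, put $r_k:=\Delta s_k/h$, and
\begin{equation}\label{U-def}
    U(\theta):=\sum_{k\in\cK}\sum_iw_i(\hat\xi_i/s_k)\,\varphi_{r_k}(u_i),\qquad Q:=\sum_{k\in\cK}n_k\,\omega^2(r_k).
\end{equation}
The main step in the proof is that~$U$ is almost linear near the truth.

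\begin{proposition}\label{linear}
Suppose that $r_k\le h$ for all $k\in\cK$. There is a random variable $Y\ge0$ with $\ex Y^2\le CQ$ such that, on~$\cE$,
\[
   \Bigl|U(\theta)+\sum_{k\in\cK}\frac{A_{r_k}}{r_k}\sum_iw_i(\xi_i/s_k)(\delta\xi_i+v_i)\Bigr|
        \ \le\ C(h^2+d^{-\vartheta/2})Q+Y
\]
for all~$\theta$ with $|\delta|\le2\Delta$ and $\|v\|\le2\Delta\min_{k\in\cK}s_k$. The constants do not depend on $h$, $\Delta$ or~$\cK$.
\end{proposition}

\begin{proof}
Write $\Psi_{ik}$ for the summand in~\eqref{U-def}. Since $x_i=\xi_i+M_{ii}\nu_i$, it is a deterministic smooth function of $\nu_i$, $\xi_i$
and $(\delta,v)$. On its support, $|u_i|\le b_1$ and $|\hat\xi_i|\le2s_k$. Because $ds_k\ge d^{1/2}$, this implies in turn that
\[
    |x_i|\le3s_k,\qquad |u_i-\nu_i|\le8hr_k,\qquad |\nu_i|\le C,\qquad |\hat\xi_i-\xi_i|\le C/d .
\]
So $\Psi_{ik}$ vanishes unless $\xi_i\in J_k$, where $J_0:=[-3s_0,3s_0]$, and $J_k:=\{s_k/(3\Lambda)\le|t|\le3s_k\}$ for $k\ge1$. These sets
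have bounded overlap. The number of~$i$ with $\xi_i\in J_k$ is at most~$Cn_k$ in expectation, by~\eqref{tails} and the bound on~$|z|$, and also
on~$\cE$, by Lemma~\ref{design}(c); for $k=0$, both statements are trivial.

\smallskip
{\it The fluctuations.} Use $\delta/\Delta$, the coefficients of $v/(\Delta\min_{\cK}s_k)$ in the basis $(e^{(l)})$, and $\xi_i/s_k$ as
coordinates. On the support of~$\Psi_{ik}$, the partial derivatives of $u_i/r_k$ and of $\hat\xi_i/s_k$ of orders $1,\ldots,p+2$ are bounded
by~$C$. By Lemma~\ref{score}(ii), the derivatives of~$\Psi_{ik}$ of orders $0,\ldots,p+2$ are thus bounded by $CG_{r_k}(\nu_i)$.

Let~$\partial$ be any derivative of order at most $p+1$ in the coordinates of $(\delta,v)$, and let
$\Phi_i:=\sum_k(\partial\Psi_{ik}-\ex_i\partial\Psi_{ik})$, at a fixed $(\delta,v)$. Recall that~$\xi_i$ does not involve~$\nu_i$, and that only a
bounded number of values of~$k$ contribute for any given~$\xi_i$. Hence, for $j\ne i$,
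\begin{align*}
   \ex\Phi_i^2&\le C\sum_k\omega^2(r_k)\,\pr(\xi_i\in J_k),\\
   \ex(\Phi_i-\Phi_i^{(j)})^2&\le C\sum_k\omega^2(r_k)\,\ex\min\{1,M_{ij}^2(\nu_j-\nu_j')^2/s_k^2\}.
\end{align*}
Lemma~\ref{decoupling} and~\eqref{tails} now give $\ex(\sum_i\Phi_i)^2\le CQ$. In these coordinates, $(\delta,v)$ ranges over a fixed cylinder
in~$\re^{p+1}$. By Sobolev's inequality, the supremum of a smooth function on the cylinder is at most a constant times the sum of the $L^2$
norms of its derivatives of orders $0,\ldots,p+1$. Therefore
\[
     Y:=\sup_{(\delta,v)}\Bigl|\sum_{i,k}(\Psi_{ik}-\ex_i\Psi_{ik})\Bigr|\qquad\text{satisfies}\quad \ex Y^2\le CQ .
\]

\smallskip
{\it The conditional means.} Fix $i$, $k$ and $\xi_i\in J_k$, and abbreviate $r:=r_k$, $s:=s_k$ and $\varphi:=\varphi_r$. With
$\eps:=\delta M_{ii}$ and $t:=\delta\xi_i+v_i$, we have
\[
   u_i=(1-\eps)\nu_i-t,\qquad \hat\xi_i=\xi^*+\zeta u_i,
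\]
where $\xi^*:=\xi_i+M_{ii}t/(1-\eps)$ and $\zeta:=M_{ii}/(1-\eps)-m_i(\rho+\delta)$ do not involve~$\nu_i$. Both $\eps$ and~$\zeta$ are
$O(\Delta/d)$, and $\Delta=hr/s$ and $ds^2\ge1$. Thus
\[
   |t|\le8hr,\qquad |\eps|\le Crd^{-1/2},\qquad |\zeta|/s\le Chr,\qquad |\xi^*-\xi_i|/s\le Cd^{-1/2}.
\]
In particular, $|u_i-\nu_i|\le r$ whenever $\varphi(u_i)\ne0$, so that $\ex_i\varphi^2(u_i)\le C\omega^2(r)$.

For densities $q$ and~$q'$, and a function~$\psi$ supported in an interval~$J$, Cauchy--Schwarz gives
\begin{equation}\label{hell}
  \Bigl|\int\psi\,(q-q')\Bigr|\ \le\ \|(\sqrt q-\sqrt{q'})1_J\|_2\,\bigl(\|\psi\sqrt q\|_2+\|\psi\sqrt{q'}\|_2\bigr).
\end{equation}
For the densities of $u_i$ and $\nu_i-t$, with $J=[-b_1,b_1]$, the first factor is at most $C\{\omega(C|\eps|)+|\eps|\}$, by Lemma~\ref{dilation}.
By (E2) and~\eqref{subadd}, this is at most $Cd^{-\vartheta/2}\omega(r)$. So Lemma~\ref{score}(iii) yields
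\[
     \ex_i\varphi(u_i)\ =\ -A_rt/r+O\bigl((h^2+d^{-\vartheta/2})\,\omega^2(r)\bigr).
\]
For the densities of $u_i$ and~$\nu_i$, the first factor in~\eqref{hell} is at most $C\omega(r)$. So Lemma~\ref{score}(i) yields
$\ex_i\{u_i\varphi(u_i)\}=O(\omega^2(r))$. For $|u_i|\le b_1$, Taylor's theorem gives
\[
     w_i(\hat\xi_i/s)\ =\ w_i(\xi^*/s)+w_i'(\xi^*/s)\,\zeta u_i/s+O(h^2r^2).
\]
Multiply by $\varphi(u_i)$ and apply~$\ex_i$. The last two terms contribute $O(hr\omega^2(r))$ and $O(h^2r^2\omega(r))$, both of which are
$O(h^2\omega^2(r))$, because $r\le h$ and $r\le C\omega(r)$. Replacing~$\xi^*$ by~$\xi_i$ in the first term, we obtain
\[
    \ex_i\Psi_{ik}\ =\ -(A_r/r)\,w_i(\xi_i/s)\,t+O\bigl((h^2+d^{-\vartheta/2})\,\omega^2(r)\bigr).
\]
If $\xi_i\notin J_k$, both $\Psi_{ik}$ and $w_i(\xi_i/s)$ vanish. Summing over $i$ and~$k$ completes the proof.
\end{proof}

\subsection{The estimator and its precision}

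Fix smooth functions $\chi_0$ and~$\chi_1$, with values in $[0,1]$. The first equals~$1$ on $[-1,1]$ and is supported in $[-2,2]$. The second
equals~$1$ on $\{1/\Lambda\le|t|\le1\}$ and is supported in $\{1/(2\Lambda)\le|t|\le2\}$. The procedure involves three constants, $h$, $N_1$
and~$N_2$, which are chosen below in this order, before~$d_0$.

\medskip\noindent{\bf Procedure:}
\begin{description}
\item[Start:] set $\theta:=(0,Hy)$ and $\Delta:=1$.
\item[First phase:] repeat the following while $n\omega^2(\Delta s_0)\ge N_1$. Let~$U$ be the vector of the $p+1$ functions~\eqref{U-def} that have
  $\cK=\{0\}$, and $w_i(t)=t\chi_0(t)$ or $w_i(t)=e_i^{(l)}\chi_0(t)$, $1\le l\le p$. Minimize~$|U|$, allowing~$\rho'$ to move by at most~$\Delta$
  and~$v'$ by at most~$\Delta s_0$ in the norm $\|\cdot\|$. Then halve~$\Delta$. Denote the final value of~$\Delta$ by~$\Delta_1$.
\item[Second phase:] repeat the following while $\widetilde N(\Delta)\ge N_2$. Let~$U$ be the function~\eqref{U-def} with $w_i(t)=t\chi_1(t)$ and
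  \[
       \cK\ =\ \{1\le k\le k_1\colon\ \Delta_1s_0/h\le\Delta s_k\le h^2\}.
  \]
  Minimize~$|U|$, allowing~$\rho'$ to move by at most~$\Delta$ and keeping~$v'$ fixed. Then halve~$\Delta$.
\item[Output:] the final value~$\hat\rho$ of~$\rho'$.
\end{description}

\noindent{\bf Proof of the upper bound in Theorem~\ref{main}, for non-normal~$f$.}
The sequence of steps does not depend on the data. We take~$d$ so large that $s_0\le h^3/\Lambda$ and $d^{-\vartheta/2}\le h^2$. Then $r_k\le h$ at
every step, and it is shown below that~$\cK$ is never empty. Write $Q_\Delta$ and~$Y_\Delta$ for the quantities in Proposition~\ref{linear} at the
step with parameter~$\Delta$, adding the $p+1$ variables~$Y$ in the first phase. Suppose that~$\cE$ occurs, and that $Y_\Delta\le h^2Q_\Delta$ at
every step. The error in the linear approximation is then at most $Ch^2Q_\Delta$.

We claim that $|\delta|\le\Delta$ throughout, and that $\|v\|\le\Delta s_0$ throughout the first phase. This is true at the start, when
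$\delta=-\rho$ and $v=H\nu$.

Consider a step of the first phase. By induction, the region searched contains the true value, and lies within the range of
Proposition~\ref{linear}. Put $V_i:=(\xi_i/s_0,e_i^{(1)},\ldots,e_i^{(p)})\TT$, and let the vector~$a$ consist of $\delta s_0$ and the coefficients
of~$v$, so that $\delta\xi_i+v_i=V_i\TT a$. The linear approximation to~$U$ is $-(A_r/r)\Gamma a$, where $r=\Delta s_0/h$ and
$\Gamma:=\sum_i\chi_0(\xi_i/s_0)V_iV_i\TT$. By Lemma~\ref{design}(b) and Cauchy--Schwarz, the eigenvalues of~$\Gamma$ are at least~$cn$. Comparing
$|U|$ at the minimizer with~$|U|$ at the true value gives $cQ_\Delta|a|/r\le Ch^2Q_\Delta$; that is, $|a|\le Ch\Delta s_0$. If~$h$ is small enough, this
implies that $|\delta|\le\Delta/2$ and $\|v\|\le\Delta s_0/2$.

In the second phase, $\|v\|\le\Delta_1s_0\le h^2r_k$ for each $k\in\cK$. By Lemma~\ref{design}(c), the terms involving~$v$ in the linear approximation
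thus amount to at most $Ch^2Q_\Delta$. By~\eqref{bands}, the coefficient of~$-\delta$ is
\[
     \frac h\Delta\sum_{k\in\cK}A_{r_k}\sum_i\chi_1(\xi_i/s_k)(\xi_i/s_k)^2\ \ge\ chQ_\Delta/\Delta .
\]
Comparison with the point $\delta=0$ shows that the minimizer has $|\delta|\le Ch\Delta$, which is at most $\Delta/2$ for small~$h$. This fixes~$h$,
and proves the claim. At the end, $\widetilde N(\Delta)<N_2$, and so $|\hat\rho-\rho|\le\Delta\le C_{N_2}\delta_*$, by \eqref{N-tilde} and~\eqref{N-growth}.

It remains to bound the probability that $Y_\Delta>h^2Q_\Delta$ at some step. This is at most $C_h\sum_\Delta Q_\Delta^{-1}$, and we divide the steps
into three groups.

In the first phase, $Q_\Delta\ge cn\omega^2(\Delta s_0)$. By~(E2), the reciprocals are dominated by a geometric series, with sum at most $C/N_1$.

Next, take the steps of the second phase with $\Delta s_{k_1}\le h^2$. Any $0\le k\le k_1$ outside~$\cK$ then has $\Delta s_k<\Delta_1s_0/h$. The
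corresponding terms of $\widetilde N(\Delta)$ add up to at most $Cn\omega^2(\Delta_1s_0/h)\le C_hN_1$. Hence $Q_\Delta\ge\widetilde N(\Delta)/2$ if~$N_2$
is large enough. By~(E2) again, the reciprocals have sum at most $C/N_2$.

Finally, if $\Delta s_{k_1}>h^2$, let~$k$ be the largest index with $\Delta s_k\le h^2$. Then $\Delta s_k>h^2/\Lambda\ge s_0/h$, so that $k\in\cK$, and
\[
     Q_\Delta\ \ge\ n_k\,\omega^2(h/\Lambda)\ \ge\ c_hd\,(\Delta s_{k_1}/h^2)^\alpha .
\]
These reciprocals have sum at most $C_h/d$.

Thus the probability is at most $\eta/2$ if $N_1$, $N_2$ and~$d_0$ are large enough. \qed

\section{Estimation using a linear programme}\label{LP}

The procedure above needs the density~$f$. If the errors are bounded below, there is a simple alternative, modelled on the estimators of
\cite{smithRL,feigin}; errors that are bounded above are covered by changing the sign of~$y$.

\medskip\noindent{\bf Linear programming estimate of $\rho$:} choose $\rho'\in\re$ and $v'\in\cV$ to minimize the sum of the residuals
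$y_i-\rho'(Wy)_i-v_i'$, $i\in S$, subject to all of them being non-negative. Let $\hat\rho_{\rm LP}$ be the value of~$\rho'$ in any solution.

\begin{theorem}\label{LP-thm}
Suppose that {\rm(E1)} holds, that $\nu_1\ge\nu_-$ almost surely, and that $\pr(\nu_1\le\nu_-+t)\ge ct^\gamma$ for $0<t\le1$. Then, for
$n\ge d\ge d_0$, and under {\rm(W1)} and~{\rm(W2)},
\[
     \pr\bigl(|\hat\rho_{\rm LP}-\rho|>Cd^{1-1/\alpha}n^{-1/\gamma}\bigr)\ \le\ \eta
\]
for all $|\rho|\le\rho_*$ and all~$\beta$. If also $\omega^2(t)=O(t^\gamma)$ and $\gamma<\alpha$, this is the order of the minimax error, even
among estimators that use~$f$.
\end{theorem}

\begin{proof}
Replacing $Wy$ by~$x$ only reparametrizes the programme. Write the residuals at a solution as $\nu_i-\nu_--\varrho t_i$, where $\varrho\ge0$,
$t_i=\delta x_i+v_i$ and $|\delta|\tau+\|v\|=1$. Then $|\hat\rho_{\rm LP}-\rho|\le\varrho/\tau$, and we may suppose that $\varrho>0$. The residuals
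$\nu_i-\nu_-$ are feasible, because $\bone\in\cV$, and so $\sum_it_i\ge0$. On~$\cE$, Lemma~\ref{design}(b) then gives
$\sum_i(\delta\xi_i+v_i)_+1\{|\xi_i|\le s_0\}\ge c_0n/4$. Each term is at most~$L$. Hence at least $c_2n$ indices, with $c_2:=c_0/(8L)$, satisfy
$|\xi_i|\le s_0$ and $\delta\xi_i+v_i\ge c_0/8$.

Take a deterministic net of mesh $c_0/(64L)$, and of bounded cardinality, in the unit sphere of the norm $|\delta|\tau+\|v\|$. For each of its points
$(\tilde\delta,\tilde v)$, choose functions $w_i\colon\re\to[0,1]$ with Lipschitz constant $C/\tau$, such that
\begin{align*}
   w_i(\xi)&=1\quad\text{if $|\xi|\le s_0$ and $\tilde\delta\xi+\tilde v_i\ge3c_0/32$};\\
   w_i(\xi)&=0\quad\text{if $|\xi|\ge2s_0$ or $\tilde\delta\xi+\tilde v_i\le c_0/16$}.
\end{align*}
For the point nearest to $(\delta,v)$, we have $\sum_iw_i(\xi_i)\ge c_2n$, and $w_i(\xi_i)>0$ implies that $\delta\xi_i+v_i\ge c_0/32$.

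Let $t_n:=(N_3/n)^{1/\gamma}$ and $\pi:=\pr(\nu_1\le\nu_-+t_n)\ge cN_3/n$. Apply Lemma~\ref{decoupling} to
$\Phi_i:=w_i(\xi_i)(1\{\nu_i\le\nu_-+t_n\}-\pi)$. By~\eqref{tails}, $\ex(\sum_i\Phi_i)^2\le Cn\pi$. So, if the constant~$N_3$ is large enough, then, with
probability at least $1-\eta/2$, we have $|\sum_i\Phi_i|<c_2n\pi$ at every point of the net. If~$\cE$ also occurs, there is thus an~$i$ with
$\nu_i\le\nu_-+t_n$ and $\delta\xi_i+v_i\ge c_0/32$. For this~$i$, $|\delta M_{ii}\nu_i|\le C/(d\tau)$ is small, and so $t_i\ge c_0/64$. Since its residual is
non-negative, $\varrho\le64t_n/c_0$, as required.

For the last statement, note that $\omega_b^2(t)\ge\pr(\nu_1\le\nu_-+t)$ if $t\le1$ and $b\ge|\nu_-|+1$. Hence (E2) holds, and Theorem~\ref{main} applies.
\end{proof}

Thus one and the same estimator is rate optimal for uniform and exponential errors, for gamma errors of shape less than~$2$ and for Pareto errors with
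$1<\alpha<2$, whatever their scale.

\section{Network effects models}\label{NEM}

In the Network Effects Model \cite{ord,doreian}, $K_\rho y=X\beta+\nu$, and the mean of~$y$ also depends on~$\rho$. The problematic case, identified in
\cite[Section~6]{BR} and in~\cite{hayes}, is that in which $W\ex y$ lies close to the span of the columns of~$X$. Let~$\cV$ now denote this span, and
restrict the parameters by
\begin{equation}\label{weak}
      |\rho|\le\rho_*,\qquad |PW_SK_\rho^{-1}X\beta|^2\ \le\ \kappa n/d .
\end{equation}
The second condition holds for every~$\beta$ if $W\cV\subset\cV$. It is also typical of covariates that are unrelated to the network. For instance, if the
columns of~$X$ other than~$\bone$ have independent standard normal elements, and coefficients~$\beta'$, then its left hand side has expectation at most
$|\beta'|^2\|WK_\rho^{-1}\|_F^2\le C|\beta'|^2n/d$.

\begin{theorem}
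Theorems \ref{main} and~\ref{LP-thm} hold for the Network Effects Model, with this choice of~$\cV$ and with the parameter set~\eqref{weak}.
\end{theorem}

\begin{proof}
The lower bound used only $\beta=0$, where the two models agree. For the upper bounds, $y-\rho Wy-\nu\in\cV$ once again, so that~\eqref{regression} holds,
and~\eqref{weak} is the bound on~$|z|$ that was assumed there. Appendix~\ref{normal} covers both models.
\end{proof}

\section{Conclusion}\label{conclusion}

Under (W1), (W2), (E1) and~(E2), the precision with which~$\rho$ can be estimated is determined, up to constants, by the function~$N$
in~\eqref{N-def}. The network enters only through $n$ and~$d$. The errors enter through their tails and their Hellinger modulus, either of which can
improve on the Gaussian rate by a power of~$n$.

The upper bound in Theorem~\ref{main} supposes that~$f$, including its scale, is known. We have removed this requirement only for the one-sided errors of
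Section~\ref{LP}, and the results of~\cite{compton} for independent samples suggest that it cannot be removed in general. We have also not treated errors
with infinite mean, degrees below the constant~$d_0$, or networks with hubs, such as the stars of \cite[Section~4.4]{BR}.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{The sizes of the neighbourhood averages}\label{design-proof}

Here we prove Lemma~\ref{design}. Part~(a) fails with probability at most $CL^{-\alpha}$, as is seen by applying~\eqref{tails} to the coefficients
$e^{(l)}/n$.

By~\eqref{M-bounds}, every row of~$M$ has sum of squares at most $C/d$, and so at least~$cn$ rows have sum of squares at least $c/d$. Call these rows
{\it good}. Elements smaller than $\lambda/d$ in modulus contribute at most $C\lambda/d$ to the sum of squares. A good row therefore has at least~$cd$
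indices $j\ne i$ with $|M_{ij}|\ge c/d$. Also, by~\eqref{tails} and because $|z|^2\le\kappa n\tau^2$,
\begin{equation}\label{mean-count}
     \ex\,\#\{i\colon|\xi_i|>s\}\ \le\ Cn(\tau/s)^\alpha,\qquad s\ge\tau/2 .
\end{equation}

For~(b), we use Esseen's form of the Kolmogorov--Rogozin inequality~\cite{esseen}. If $V_j$ are independent random variables, with independent
copies~$V_j'$, then, for all $s>0$ and an absolute constant~$C$,
\[
    \sup_t\pr\Bigl(\Bigl|\sum_jV_j-t\Bigr|\le s\Bigr)\ \le\ C\Bigl(\sum_j\ex\min\{1,(V_j-V_j')^2/s^2\}\Bigr)^{-1/2}.
\]
By (E1), $\ex\min\{1,(\nu_1-\nu_1')^2/t^2\}\ge ct^{-\alpha}$ for $t\ge1$. So, for a good row, $\pr(|\xi_i|\le\lambda\tau)\le C\lambda^{\alpha/2}$ as soon as
$\lambda d\tau\ge1$. By Markov's inequality, at least half of the good rows have $|\xi_i|>\lambda\tau$, except with probability $C\lambda^{\alpha/2}$.
Moreover, $\ex\sum_i|x_i-\xi_i|\le Cn/d\le Cn\tau d^{-1/2}$. Taking~$\lambda$ small, we find that $\sum_i|x_i|\ge cn\tau$ with probability at least
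$1-\eta/8$. Now $t=\delta x+v$ satisfies $Pt=\delta x$ and $Ht=v$, whence
\[
     |\delta|\sum_i|x_i|\le(1+\kappa)\sum_i|t_i|\qquad\text{and}\qquad n\max_i|v_i|\le\kappa\sum_i|t_i| .
\]
This gives the first inequality in~(b), with~$c_0$ not depending on~$L$. The sum in the second inequality is at most
\[
      \tau^{-1}\sum_i|x_i-\xi_i|+\tau^{-1}\sum_i|\xi_i|1\{|\xi_i|>L\tau\}.
\]
By~\eqref{mean-count}, this has expectation at most $Cn(d^{-1/2}+L^{1-\alpha})$. For large $L$ and~$d$, it exceeds $c_0n/4$ with probability at most $\eta/8$.

For~(c), let $\ell(t):=\min\{1,(|t|-1)_+\}$ and $F_s:=\sum_i\ell(\xi_i/s)$, which lies between $\#\{i\colon|\xi_i|>2s\}$ and $\#\{i\colon|\xi_i|>s\}$. For a good
row and $s\ge\tau/2$, symmetrization, L\'evy's inequality and~(E1) give
\[
   \pr(|\xi_i|>2s)\ \ge\ \tfrac14\,\pr\Bigl(\max_{j\ne i}|M_{ij}(\nu_j-\nu_j')|>4s\Bigr)\ \ge\ cd(ds)^{-\alpha}\ =\ c(\tau/s)^\alpha .
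\]
Together with~\eqref{mean-count}, this shows that $\ex F_s\asymp n(\tau/s)^\alpha=d\mu_s^\alpha$, where $\mu_s:=n^{1/\alpha}/(ds)$.

The column sums in~\eqref{M-bounds} show that changing~$\nu_j$ by~$t$ changes~$F_s$ by at most $C|t|/s$. Replace by zero all the errors whose moduli
exceed~$n^{1/\alpha}$. By~\eqref{trunc}, this changes~$F_s$ by at most $Cn^{1/\alpha}/s$ in~$L^1$. By the Efron--Stein inequality and~\eqref{trunc}, the standard
deviation of the truncated version satisfies the same bound. Hence $\ex|F_s-\ex F_s|\le Cd\mu_s$, and
\[
      \pr\bigl(|F_s-\ex F_s|>\tfrac12\ex F_s\bigr)\ \le\ C\mu_s^{1-\alpha}.
\]
The sum of these bounds over all $s=2^k\tau$ in $[\tau/2,2s_{\max}]$ is at most $CL^{1-\alpha}$. Part~(c) follows by monotonicity in~$s$, and taking~$L$ large
completes the proof. \qed

\subsection{The smoothed scores}\label{score-proof}

Here we prove Lemma~\ref{score}. Let $k(u):=1/(\pi\cosh u)$ and $k_r(u):=k(u/r)/r$. This kernel satisfies $|k'|\le k$, $|k^{(l)}|\le C_lk$ and
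$k(u+t)\le e^{|t|}k(u)$. Put $f_r:=f*k_r$, and let $T$ and~$T'$ be independent with density~$k$. For $l\ge1$, $k^{(l)}$ has integral zero, and so
\begin{align*}
    r^l|f_r^{(l)}(u)|\ &\le\ C_l\,\ex|f(u-rT)-f(u-rT')|\\
       &\le\ C_l\,f_r(u)^{1/2}\bigl(\ex\{g(u-rT)-g(u-rT')\}^2\bigr)^{1/2}.
\end{align*}
Together with~\eqref{subadd}, this gives
\begin{equation}\label{smooth-info}
    r^{2l}\int\frac{(f_r^{(l)})^2}{f_r}\ \le\ C_l\,\ex\,\omega^2(r|T-T'|)\ \le\ C_l\,\omega^2(r).
\end{equation}

Define $\psi:=-r(f_r'/f_r)1_{[-b-1,b+1]}$, so that $|\psi|\le1$, and let $A:=\int\psi^2f_r$. By~\eqref{smooth-info}, $A\le C\omega^2(r)$. For a bound in the
other direction, the convexity of squared Hellinger distance gives $\|g-\sqrt{f_r}\|_2^2\le\ex\,\omega^2(r|T|)\le C\omega^2(r)$. The derivative of $\sqrt{f_r}$
has norm $\sqrt A/(2r)$ in $L^2[-b-1,b+1]$. Hence, for $\lambda\ge1$ and $\lambda r\le1$, (E2) implies that
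\[
      B^{-1}\lambda^\vartheta\omega(r)\ \le\ \omega_b(\lambda r)\ \le\ C\omega(r)+\lambda\sqrt A/2 .
\]
Taking~$\lambda$ to be a large constant shows that $A\ge c\omega^2(r)$ for all small~$r$.

Let $\varphi^\circ:=\psi*k_r$ and $G^\circ:=|\psi|*k_r$. This pair satisfies~(ii), by the properties of~$k$ and because $\ex G^\circ(\nu_1)^2\le A$. The function
\[
      t\ \mapsto\ \ex\varphi^\circ(\nu_1-t)\ =\ \int\psi(u)f_r(u+t)\,du
\]
has derivative $-A/r$ at zero. For $|t|\le r$, its second derivative is at most $C\omega^2(r)/r^2$ in modulus, by Cauchy--Schwarz, \eqref{smooth-info} and the
inequality $f_r(u+t)\le ef_r(u)$.

Two small corrections remain. First, multiply~$\varphi^\circ$ by a fixed smooth function of compact support that equals~$1$ on $[-b-2,b+2]$, and call the
result~$\varphi^\dagger$. For each $l\ge0$, the $l$-th derivative of $\varphi^\circ-\varphi^\dagger$ is bounded by $C_lr^{-l}e^{-1/r}\le C_lr^2$.

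Second, consider the three linear functionals $\ex\phi(\nu_1)$, $\ex\{\nu_1\phi(\nu_1)\}$ and $\ex\phi'(\nu_1)$ on the smooth functions~$\phi$ of compact
support. A linear relation between them would give $a_3f'(u)=(a_1+a_2u)f(u)$ in the sense of distributions, with $(a_1,a_2,a_3)\ne0$, and only a normal density
satisfies such an equation. So there are fixed functions $\phi_1$ and~$\phi_2$ on which the functionals take the values $(1,0,0)$ and $(0,1,0)$. Set
\[
    \varphi_r\ :=\ \varphi^\dagger-\phi_1\,\ex\varphi^\dagger(\nu_1)-\phi_2\,\ex\{\nu_1\varphi^\dagger(\nu_1)\},
\]
which satisfies~(i). The two coefficients are $O(\omega(r))$, and so each derivative of $\varphi_r-\varphi^\circ$ is $O(\omega(r))$. Hence (ii) holds with
$G_r:=G^\circ+\omega(r)$. Finally, $A_r:=r\,\ex\varphi_r'(\nu_1)=A+O(r^3)\asymp\omega^2(r)$, and (iii) follows from Taylor's theorem, because
$\omega(r)\le C\omega^2(r)/r^2$. \qed

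\subsection{Normal errors}\label{normal}

For normal errors, $\delta_*\asymp(d/n)^{1/2}$. This is the classical rate of~\cite{lee}, and we only check that it holds uniformly under our conditions. Take
the variance to be~$1$, and use all~$n$ vertices. Let~$\bar P$ be the projection onto the orthogonal complement of~$\cV$, and let~$\hat\rho$ minimize
\[
     F(\rho'):=\tfrac12|\bar PK_{\rho'}y|^2-\log\det K_{\rho'},\qquad |\rho'|\le\rho_* .
\]
Write $Z_\rho:=WK_\rho^{-1}$, $\bar z:=\bar PW\ex y$ and $\delta:=\rho'-\rho$. In both models, $\bar PK_{\rho'}y=\bar P\nu-\delta(\bar z+\bar PZ_\rho\nu)$.
By~(W1), $K_\rho$ and~$K_\rho^{-1}$ have bounded operator norms, and $\|Z_\rho\|_F^2\le Cn/d$; also, $\dim\cV\le2\kappa$. The formulae for the mean and variance
of Gaussian quadratic forms thus give, uniformly in~$\rho'$,
\[
   F(\rho')-F(\rho)\ =\ \tfrac12\{\Tr(\Sigma-I)-\log\det\Sigma\}+\tfrac12\delta^2|\bar z|^2+|\delta|\,O_P\bigl((n/d)^{1/2}+|\bar z|\bigr),
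\]
where $\Sigma:=(I-\delta Z_\rho)\TT(I-\delta Z_\rho)$. The eigenvalues of~$\Sigma$ are bounded above, and so the first term is at least $c\|\Sigma-I\|_F^2$. With
$\bar\rho:=(\rho+\rho')/2$, we have
\[
    K_\rho\TT(\Sigma-I)K_\rho\ =\ -\delta\,(W+W\TT-2\bar\rho\,W\TT W)\ =\ -\delta\,K_{\bar\rho}\TT(Z_{\bar\rho}+Z_{\bar\rho}\TT)K_{\bar\rho}.
\]
If $\bar\rho\le0$, then $W+W\TT-2\bar\rho\,W\TT W\ge W$ elementwise. If $\bar\rho>0$, then $Z_{\bar\rho}+Z_{\bar\rho}\TT\ge W$ elementwise. In either case,
$\|\Sigma-I\|_F^2\ge c\delta^2\|W\|_F^2\ge c\delta^2n/d$. Since $F(\hat\rho)\le F(\rho)$, it follows that $|\hat\rho-\rho|=O_P((d/n)^{1/2})$, with constants
depending only on $\kappa$ and~$\rho_*$. This completes the proof of Theorem~\ref{main}. \qed

\end{document}
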